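# Competitive Privacy Among Many RTOs: When One Round Is Optimal and When Interaction Helps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two regional transmission organizations (RTOs) with Gaussian measurements are known to attain their best utility-privacy tradeoff in one round of communication. We study $M$ RTOs with scalar Gaussian measurements, allowing any block length, any number of rounds and unlimited rate. When each RTO limits what all the others jointly learn about its measurements, we determine the tradeoff exactly in three cases: all networks of three RTOs; networks of any size with bipartite or one-factor dependence; and networks whose partial correlations, discounted by the leakage budgets, satisfy an explicit inequality with a best possible constant. In each case one round of local Gaussian noise is optimal. Under the budget-free forms of these conditions, it is also within 0.085 bit of optimal for the leakage of each state. In general, however, one round is not enough. In an explicit family of large networks, with one distortion and one leakage held fixed, two rounds lower the average leakage of all but two RTOs below that of every one-round code. The factor approaches two under collusion, and is arbitrarily large under the pairwise leakage metric.

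## I. Introduction

The operators of an interconnected power grid need each other's measurements to estimate their own states, and they have commercial reasons to keep those measurements to themselves. Sankar, Kar, Tandon and Poor [1] called this conflict *competitive privacy* and modeled it for $M$ RTOs. They solved the case $M=2$, where a single round of Gaussian coding is optimal, and left larger networks open. Whether one round remains optimal decides whether a privacy-aware estimation protocol needs to be iterative at all.

*Beyond Two RTOs*: Sankar and Poor [2] studied a symmetric network of many agents. They showed that with Gaussian test channels an agent gains nothing by encoding earlier broadcasts. Their outer bounds do not match their inner bounds, and they asked for tighter ones. Later work on two agents treats incentives [3] and general sources [4].

*Interaction*: For certain discrete sources, extra rounds reduce leakage [4] and can reduce rate by an unbounded factor [5]. For Gaussian pairs, the results of [1], [4] and [6] all point the other way. A separation for a Gaussian network needs a converse against all one-round block codes, including lattice and other non-Gaussian codes.

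*Collusion*: With three or more RTOs, competitors can pool what they know. Our main privacy metric is therefore the information that the communication reveals about one RTO's measurements to all other RTOs together. This conditional mutual information is used as a privacy measure in [7]. Under the same kind of collusion, randomized response is optimal for differentially private computation on bits [8]. Here the data are correlated, and the correlation might serve as a key or be exploited by structured codes.

*Contributions*: We prove three results for scalar Gaussian measurements.

1. Under any of three explicit conditions, one round of local Gaussian noise minimizes every RTO's distortion among all protocols that meet given budgets on measurement leakage (Theorem 2). The conditions cover every three-RTO network, the symmetric network of [2], weakly coupled networks of any size, and every network at sufficiently large budgets.
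2. Under the budget-free forms of these conditions, such a scheme is within $\frac12\log_2\frac98<0.085$ bit of optimal for the leakage of each state to the coalition of the other RTOs (Theorem 8).
3. In an explicit family of large networks, two rounds beat every one-round code, both under collusion and in the pairwise metric of [1], [2] (Theorem 9).

The first converse uses an auxiliary observation that makes the measurements conditionally independent, together with the semidefinite order on error covariances. Both devices come from Gaussian multiterminal source coding [9], [10]. The new step is to choose the observation at random, so that each RTO's noise level has a prescribed law. This coupling problem is a matrix relative of complete mixability [11]. The converse for one-round codes builds on the projection and variance-drop arguments for Fisher information in [12].

Section II gives the model and metrics. Section III states and proves the results, and Section IV lists what remains open.

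## II. Model and Metrics

### A. Model

As in [1], RTO $m$ has a state $X_m$ and measures

$$Y_m=\sum_{j=1}^M H_{m,j}X_j+Z_m,\qquad m=1,\dots,M. \tag{1}$$

The variables $X_m\sim\mathcal N(0,1)$ and $Z_m\sim\mathcal N(0,\sigma_m^2)$, with $\sigma_m\ge0$, are all independent. We assume that the covariance matrix of $Y$ is nonsingular and denote its inverse by $J$. RTO $m$ observes a block $Y_m^n$ of $n$ independent samples.

A subscript $-k$ deletes index $k$ from a vector, or row and column $k$ from a matrix. Thus $J_{-k}$ is the precision matrix of $Y_{-k}$ given $Y_k$. We write $\mathbb E[X_k|Y]=a_k^TY_{-k}+a_{k}'Y_k$ and $D_{\min,k}=\mathrm{var}(X_k|Y)$. Logarithms are natural unless marked.

### B. Metrics

Let $T$ be the transcript of the communication, including any public randomness.

*Utility*: The distortion at RTO $k$ is

$$D_k=\tfrac1n\,\mathbb E\big\|X_k^n-\mathbb E[X_k^n\mid T,Y_k^n]\big\|^2. \tag{2}$$

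*Privacy*: The *measurement leakage* of RTO $m$ is

$$\ell_m=\tfrac1n I(Y_m^n;T\mid Y_{-m}^n). \tag{3}$$

The *state leakage* and the *pairwise leakage* at RTO $k\neq m$ are

$$L_m=\tfrac1n I(X_m^n;T,Y_{-m}^n),\qquad L_m^{(k)}=\tfrac1n I(X_m^n;T,Y_k^n). \tag{4}$$

For $M=2$, both quantities in (4) equal the leakage of [1], and the optimal value of (3) is the optimal rate found there.

### C. Communication Protocol

A protocol has finitely many rounds. In each round, each RTO broadcasts a message from a finite set. The message may depend on the sender's measurements, its private randomness, the public randomness $\Omega$, and the messages of earlier rounds. In a *one-round* protocol, therefore, no message depends on another. The private and public random variables are independent of each other and of the data.

Multiplying the conditional laws of successive messages gives the standard product form

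$$\Pr(\text{messages}=t\mid Y^n=y,\ \Omega=\omega)=\prod_m f_m(t,\omega,y_m). \tag{5}$$

Lower bounds in terms of $\ell_m$ or $L_m$ also cover private links and gossip, because the RTOs other than $m$ together see every message.

**Definition 1.** For budgets $b=(b_1,\dots,b_M)\ge0$, the region $\mathcal D(b)$ is the closure of the set of vectors that dominate $(D_1,\dots,D_M)$ for some protocol with $\ell_m\le b_m$ for all $m$.

## III. Main Results

### A. The Exact Tradeoff

In the *Gaussian scheme* with parameters $\lambda_m\ge0$, RTO $m$ broadcasts $\sqrt{\lambda_m}\,Y_m+N_m$ for each sample, where the $N_m$ are independent standard Gaussians. With $\Lambda=\mathrm{diag}(\lambda_m)$, it has

$$\ell_m^G=\tfrac12\log\Big(1+\frac{\lambda_m}{J_{mm}}\Big),\qquad D_k^G=D_{\min,k}+a_k^T(J_{-k}+\Lambda_{-k})^{-1}a_k. \tag{6}$$

**Theorem 2.** *Fix budgets $b$ and put $\lambda_m=J_{mm}(e^{2b_m}-1)$. Suppose that one of the following holds for RTO $k$.*

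*(a) The graph of nonzero off-diagonal entries of $J_{-k}$ is bipartite. This always holds if $M\le3$.*

*(b) The matrix $(J_{-k})^{-1}$ is the sum of a positive diagonal matrix and a positive semidefinite matrix of rank at most one.*

*(c) For every $m\ne k$, with the convention $0\log(9/0)=0$,*

$$\sum_{j\ne m,k}r_{mj}\log\frac9{r_{mj}}\le1,\qquad r_{mj}=\frac{|J_{mj}|\,e^{-b_m-b_j}}{\sqrt{J_{mm}J_{jj}}}. \tag{7}$$

*Then every protocol with $\ell_m\le b_m$ for all $m\neq k$ has $D_k\ge D_k^G$. If one of the conditions holds for each $k$, then*

$$\mathcal D(b)=\{D:\ D_k\ge D_k^G\ \text{for all }k\}.$$

**Remark 3.** Condition (b) holds for every $k$ when the measurements are correlated through one common factor, as in [2]. Condition (c) involves only row sums, so it covers weakly coupled networks of any size at all budgets. For $M\ge4$ it also holds in every network once $e^{2b_m}\ge4M\log M$ for all $m$. Section III-D shows that the theorem fails for general networks with $M=4$, and that the constant $1$ in (7) cannot be increased.

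The proof uses two lemmas. The first describes an arbitrary protocol by one monotone function per RTO. For $p\ge J_{mm}$, let $O_m(p)=\sqrt{p-J_{mm}}\,Y_m^n+N^n$, where $N^n$ is fresh standard Gaussian noise. Let $\kappa_m(p)$ be the per-sample minimum mean square error (MMSE) of $Y_m^n$ given $(T,Y_{-m}^n,O_m(p))$, and put

$$g_m(p)=\frac1{\kappa_m(p)}-p,\qquad \tau_m(p)=\frac1{g_m(p)}\in(0,\infty].$$

Let $K_k$ be the error covariance matrix of $Y_{-k}$ given $(T,Y_k^n)$, averaged over the $n$ samples. Put $\Gamma_k=K_k^{-1}-J_{-k}$.

**Lemma 4.** *For every protocol, $\Gamma_k\succeq0$, and $g_m$ is nonnegative and nondecreasing. For $q\ge J_{mm}$,*

$$\frac2nI(T;O_m(q)\mid Y_{-m}^n)=\int_{J_{mm}}^q\frac{dp}{p\,(1+p\,\tau_m(p))}\le2\ell_m. \tag{8}$$

*If random numbers $(p_m)_{m\ne k}$ satisfy $\mathrm{diag}(p_m)\succeq J_{-k}$ almost surely, then*

$$\Gamma_k\preceq\mathrm{diag}\big(1/\mathbb E\,\tau_m(p_m)\big). \tag{9}$$

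*Proof:* All error covariances below are positive definite, since by (5) the conditional laws have densities. Ignoring $T$ gives $K_k\preceq(J_{-k})^{-1}$ and $\kappa_m(p)\le1/p$. Hence $\Gamma_k\succeq0$ and $g_m\ge0$.

Suppose a block of vectors $W_i$ has average error covariance $K$, and we also observe $B^{1/2}W_i+N_i$ for each $i$, where $B\succeq0$. Applying the filter $(K^{-1}+B)^{-1}B^{1/2}$ to each innovation gives average error covariance $(K^{-1}+B)^{-1}$. The new MMSE matrix $K'$ therefore satisfies

$$K'^{-1}\succeq K^{-1}+B. \tag{10}$$

The scalar case shows that $g_m$ is nondecreasing.

The I-MMSE relation [13] states that the derivative of $I(W;\sqrt\gamma\,W+N)$ in $\gamma$ is half the MMSE of $W$. Apply it given $Y_{-m}^n$ and given $(T,Y_{-m}^n)$, and subtract. The left side of (8) then equals $\int_{J_{mm}}^q(1/p-\kappa_m(p))\,dp$, which is the stated integral. The inequality in (8) is data processing.

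Now take deterministic $p_m$ with $B=\mathrm{diag}(p_m)-J_{-k}\succeq0$. Let $O$ consist of the observations $B^{1/2}Y_{-k,i}+N_i$. Given $(Y_k^n,O)$, each sample of $Y_{-k}$ has the diagonal precision $\mathrm{diag}(p_m)$. So the blocks $Y_m^n$, $m\ne k$, are conditionally independent, and by (5) they remain so when $T$ is also given.

The error covariance given $(T,Y_k^n,O)$ is thus diagonal, and its $m$th entry does not change if $Y_{-m}^n$ is revealed. Given $Y_{-m}^n$, the observation $O$ is equivalent to $O_m(p_m)$, because $B_{mm}=p_m-J_{mm}$. That entry is therefore $\kappa_m(p_m)$, and (10) gives $\Gamma_k\preceq\mathrm{diag}(g_m(p_m))$.

For random $p_m$ and $c>0$, let $\Delta=\mathrm{diag}(\min\{\tau_m(p_m),c\})$. We have shown that $\Delta^{1/2}\Gamma_k\Delta^{1/2}\preceq I$, or equivalently $\Gamma_k^{1/2}\Delta\Gamma_k^{1/2}\preceq I$. The last inequality is linear in $\Delta$, so it holds for $\mathbb E\Delta$. Hence $\Gamma_k\preceq(\mathbb E\Delta)^{-1}$, and $c\to\infty$ gives (9). ∎

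The second lemma supplies the random $p_m$.

**Definition 5.** A matrix $P\succ0$ is *splittable* if there are jointly distributed $u_m\in(0,1]$, each with $\Pr(u_m\le x)\le x$ for $x\in[0,1]$, such that

$$P\preceq\mathrm{diag}(P_{mm}/u_m)\quad\text{almost surely}. \tag{11}$$

Splittability is preserved by rescaling coordinates. It is also preserved by adding a nonnegative diagonal matrix, since $u_m\le1$.

**Lemma 6.** *Under (a) or (b), $J_{-k}$ is splittable. Under (c), $J_{-k}+\Lambda_{-k}$ is splittable.*

*Proof:* Write $P$ for the matrix in question, and let $t$ be uniform on $(0,1)$.

*Case (a)*: Write $x=x'+x''$ according to the two sides of the graph. By convexity,

$$x^TPx\le \frac{x'^TPx'}{t}+\frac{x''^TPx''}{1-t}.$$

As $P$ is diagonal on each side, we may take $u_m=t$ on one side and $u_m=1-t$ on the other.

*Case (b)*: Coordinates absent from the rank-one term are decoupled, and we give them $u_m=1$. After rescaling, the others are one common Gaussian variable plus independent noises. Introduce an extra index $*$ with $x_*=0$. Then there are $c_m>0$ such that

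$$x^TPx=\min_y\sum_mc_m(x_m-y)^2,$$

where the sum includes $*$. With $C=\sum_m c_m$ and $\pi_m=c_m/C$, we have $P_{mm}=c_m(1-\pi_m)$.

Draw an index $j$ from $\pi$, independently of $t$. Set $u_j=1-\pi_j+\pi_jt$, and $u_m=(1-\pi_m)(1-t)$ for $m\ne j$. Each $u_m$ is uniform on $(0,1)$. Since $(x_m-y)^2\le x_m^2/(1-t)+y^2/t$,

$$x^TPx\le\sum_{m\ne j}\frac{c_mx_m^2}{1-t}+\min_y\Big[c_j(x_j-y)^2+\frac{(C-c_j)y^2}t\Big]=\sum_{m\neq *}\frac{P_{mm}x_m^2}{u_m}.$$

*Case (c)*: Rescale $P$ to unit diagonal, so that its off-diagonal entries have moduli $r_{mj}$. Take independent uniform variables $v_j$, and put

$$S_m=\sum_{j\neq m}\frac{r_{mj}}{v_j},\qquad u_m=\frac1{1+v_mS_m}.$$

The inequality $2|x_mx_j|\le(v_m/v_j)x_m^2+(v_j/v_m)x_j^2$ gives (11). Dropping the index $m$, it remains to show that

$$\Pr(vS>x)\le\frac1{1+x}\qquad\text{for all }x>0.$$

Here $v$ is uniform and independent of $S$. Let $\varrho=\sum_j r_j$ and $\chi=\sum_j r_j\log(1/r_j)$, so that (7) reads $\chi+\varrho\log9\le1$. This forces every $r_j<1/e$. Hence $\varrho\le\chi$, $\varrho\le1/3$ and $\chi+\varrho\le1-\varrho$.

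Suppose $x\le5/4$, and put $z=2+x$. Let $G$ be the event that $r_j/v_j\le z$ for all $j$. Its probability $q$ is at least $1-\varrho/z$. Since $9/z>e$,

$$\mathbb E[S\mathbf 1_G]\le\chi+\varrho\log z\le1-\varrho.$$

By the Cauchy–Schwarz inequality,

$$\Pr(vS\le x)\ge x\,\mathbb E\frac{\mathbf 1_G}{S+x}\ge\frac{xq^2}{1-\varrho+xq}\ge\frac x{1+x}.$$

The last step uses $q^2(1+x)-xq\ge1-(2+x)(1-q)\ge1-\varrho$.

Suppose $x\ge5/4$. For $z\ge1$, let $S'=\sum_j\min\{r_j/v_j,z\}$. Then

$$\mathbb ES'=\chi+\varrho+\varrho\log z\le(\chi+\varrho)\sqrt z\le(1-\varrho)\sqrt z,\qquad \mathrm{var}(S')\le2\varrho z.$$

Thus $\Pr(S>z)\le\mathbb E[S'^2]/z^2\le(1+\varrho^2)/z\le10/(9z)$. Taking $z=x/v$ and averaging over $v$ gives $\Pr(vS>x)\le5/(9x)\le1/(1+x)$. ∎

*Proof of Theorem 2:*

*Lower bound on $D_k$*: The residual $X_k-\mathbb E[X_k|Y]$ is independent of the measurements and of $T$. Therefore

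$$D_k=D_{\min,k}+a_k^T(J_{-k}+\Gamma_k)^{-1}a_k, \tag{12}$$

and it suffices to prove $\Gamma_k\preceq\Lambda_{-k}$.

In all three cases $J_{-k}+\Lambda_{-k}$ is splittable. Put $p_m=(J_{mm}+\lambda_m)/u_m-\lambda_m$, so that $\mathrm{diag}(p_m)\succeq J_{-k}$. By (9), we need only show that $\mathbb E\,\tau_m(p_m)\ge1/\lambda_m$.

If $b_m=0$, then (8) forces $\tau_m\equiv\infty$, so let $b_m>0$. As $\tau_m$ is nonincreasing, the worst case is that $u_m$ is exactly uniform. Then $p_m$ has density $(J_{mm}+\lambda_m)/(p+\lambda_m)^2$ on $[J_{mm},\infty)$. We may assume that the expectation is finite. By convexity in $\tau$,

$$\frac1{p(1+p\tau)}\ge\frac{\lambda_m}{p(p+\lambda_m)}-\frac{\lambda_m^2\,(\tau-1/\lambda_m)}{(p+\lambda_m)^2}.$$

Substitute $\tau=\tau_m(p)$ and integrate over $p\ge J_{mm}$. The left side is at most $2b_m$ by (8), and the first term on the right gives exactly $2b_m$. Hence $\mathbb E[\tau_m(p_m)-1/\lambda_m]\ge0$.

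*Upper bound via an achievable scheme*: Use the Gaussian scheme with $n=1$, and quantize each broadcast on a sequence of nested finite grids that generate the Borel sets. Quantization does not increase leakage, and the distortions converge to (6) by martingale convergence. ∎

**Remark 7.** Lemma 4 also gives an approximate result for every network. Let $\nu\le M-1$ be the largest eigenvalue among the matrices $J_{-k}$ rescaled to unit diagonal. Take $p_m=\nu J_{mm}$ and $\lambda_m=g_m(p_m)$. By (9) and (12), this Gaussian scheme matches all distortions of the given protocol. By (8) and monotonicity, $2\ell_m\ge\log(1+\lambda_m/p_m)$, so $\ell_m^G\le\ell_m+\frac12\log\nu$.

### B. State Leakage

**Theorem 8.** *Suppose every $J_{-k}$ is splittable. This holds if, for each $k$, condition (a), (b), or (c) with $b=0$ holds. Then for every protocol there is one Gaussian scheme such that, for all $m$,*

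$$D_m^G\le D_m,\qquad \ell_m^G\le\ell_m,\qquad L_m^G\le L_m+\tfrac12\log\tfrac98.$$

*Proof:* Rescale so that $J_{mm}=1$. For a fixed $m$, write $\tau(s)=\tau_m(1/s)$, which is nondecreasing on $(0,1]$. Put $\bar\tau=\int_0^1\tau(s)\,ds$ and $\lambda_m=1/\bar\tau$.

*Distortion*: Apply (9) with $p_m=1/u_m$. This gives $\Gamma_k\preceq\Lambda_{-k}$ for every $k$, and (12) gives $D_k^G\le D_k$.

*Leakage*: We may assume $\bar\tau<\infty$, since otherwise RTO $m$ is silent in the Gaussian scheme. For $0\le a<1$, let $\tau'$ be the average of $\tau$ over $[a,1]$. By convexity,

$$\int_a^1\frac{ds}{s+\tau(s)}\ge\int_a^1\frac{ds}{s+\tau'}-\int_a^1\frac{\tau(s)-\tau'}{(s+\tau')^2}\,ds\ge\log\frac{1+\tau'}{a+\tau'}. \tag{13}$$

The subtracted integral is nonpositive by Chebyshev's integral inequality, since $\tau$ is nondecreasing and the weight is decreasing. With $a=0$, (8) and (13) give $\ell_m\ge\ell_m^G$.

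Now let $a=\mathrm{var}(Y_m|X_m,Y_{-m})$. If $a=1$, neither scheme adds to the state leakage $I(X_m;Y_{-m})$ present without communication. If $0<a<1$, then given $Y_{-m}^n$ the block $X_m^n$ is equivalent to $O_m(1/a)$. If $a=0$, it determines $Y_m^n$. In both cases, (8) shows that $\frac2nI(X_m^n;T|Y_{-m}^n)$ is at least the left side of (13).

For the Gaussian scheme the same quantity equals $\log\frac{1+\bar\tau}{a+\bar\tau}$. This expression decreases in $\bar\tau$, and $\bar\tau\ge\bar a\tau'$ with $\bar a=1-a$. So twice the excess leakage is at most the logarithm of

$$\frac{(1+\bar a\tau')(a+\tau')}{(a+\bar a\tau')(1+\tau')}=1+\frac{a\bar a\tau'}{a+\tau'+\bar a\tau'^2}\le1+\frac{a\bar a}{1+2\sqrt{a\bar a}}\le\frac98.\qquad∎$$

### C. Two Rounds Can Beat Every One-Round Code

Consider RTOs $0,1,\dots,N$ and one further RTO $h$, with the noiseless measurements

$$Y_0=X_0+\sum_{m=1}^NX_m,\qquad Y_m=X_m\ \ (1\le m\le N),\qquad Y_h=X_h+\beta X_0. \tag{14}$$

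RTO $0$ suffers interference from $N$ neighbors, and RTO $h$ has a view of its state. Write $\bar\ell=\frac1N\sum_{m=1}^N\ell_m$.

**Theorem 9.** *Fix $\epsilon>0$ and $C>0$. There are $\beta,c>0$ such that, for all sufficiently large $N$, the network (14) has a two-round protocol with $n=1$ and the following properties. For $1\le m\le N$, its leakages $\ell_m$, $L_m$ and $L_m^{(k)}$ are all at most a number $r\sim c\log N$. Denote its values of $D_0$, $\ell_h$ and $L_0^{(1)}$ by $D^*$, $\ell^*$ and $L^*$. Then every one-round protocol, of any block length, with $D_0\le D^*$ satisfies:*

*(i) if $\ell_h\le\ell^*$, then $\bar\ell\ge(2-\epsilon)\,r$;*

*(ii) if $L_0^{(1)}\le L^*$, then $\bar\ell\ge Cr$.*

*The same lower bounds hold for the averages of $L_m$ and of $\min_{k\ne m}L_m^{(k)}$ over $1\le m\le N$.*

The main work is the following converse. Its proof shows that, in one round, the neighbors can cancel their interference essentially only in a subspace fixed in advance. Let $V_m$ denote the message of RTO $m$.

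**Lemma 10.** *For fixed $\beta$ there is a sequence $\delta_N\to0$ such that, for large $N$, every one-round protocol for (14) satisfies*

$$D_0\ge1-2\iota-(2+\delta_N)\frac{\bar\ell}{\log N}-\delta_N,\qquad \iota=\tfrac1nI(X_0^n;V_h\mid\Omega). \tag{15}$$

*Proof:* The bound is affine in $(D_0,\iota,\bar\ell)$, so we may fix $\Omega$. We omit the superscript $n$ and put $F=\sum_{m=1}^NX_m$ and $V=(V_1,\dots,V_N)$. The pairs $(X_m,V_m)$, $1\le m\le N$, are independent of each other and of $(X_0,V_h)$. Let $\eta=(\log N)^{-1/8}$.

*Choice of a noise level*: Here $J_{mm}=2+\beta^2$. For $\gamma\ge1+\beta^2$, the number $\kappa_m(1+\gamma)$ is the per-sample MMSE of $X_m$ given $V_m$ and $\sqrt\gamma X_m$ plus standard Gaussian noise. Put $\theta_m(\gamma)=1-\gamma\kappa_m(1+\gamma)$. Then

$$\frac{\theta_m(\gamma)}\gamma=\Big[\frac1{1+\gamma}-\kappa_m(1+\gamma)\Big]+\frac1{\gamma(1+\gamma)}.$$

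By (8), the integral of this expression over $[\log N,\,N/\log N]$ is at most $2\ell_m+1$. So some $\gamma$ in that interval satisfies

$$\bar\theta:=\frac1N\sum_{m=1}^N\theta_m(\gamma)\le\frac{2\bar\ell+1}{\log N-2\log\log N}. \tag{16}$$

Fix this $\gamma$, and put $d=\lceil\gamma^{3/4}\rceil\le N$ and $s=d/\gamma\le2\eta^2$.

*A subspace that stays hidden*: Take independent $\xi_m\sim\mathcal N(0,I_n/\gamma)$, and define

$$e_m=\mathbb E[\xi_m\mid V_m,X_m+\xi_m],\qquad \Theta_m=\gamma\,\mathbb E[e_m\xi_m^T]=\gamma\,\mathbb E[e_me_m^T].$$

Then $0\preceq\Theta_m\preceq I$ and $\mathrm{tr}\,\Theta_m=n\theta_m(\gamma)$. The residual $\rho_m=e_m-\Theta_m\xi_m$ is orthogonal to all affine functions of $\xi_m$, and $\mathbb E\|\rho_m\|^2\le n/\gamma$.

Let $\xi\sim\mathcal N(0,sI_n)$ be independent of all states and messages, and put $\hat\xi=\mathbb E[\xi\mid V,F+\xi]$. For any set $A$ of $d$ neighbors, we can realize $\xi$ as $\sum_{m\in A}\xi_m$. Conditioning first on $V$, $(X_m+\xi_m)_{m\in A}$ and the other neighbors' states gives

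$$\hat\xi=\sum_{m\in A}\mathbb E[e_m\mid V,F+\xi].$$

Inside each term, condition on $(X_1,\dots,X_N,V,\xi)$. This replaces $e_m$ by $\Theta_m\xi/d+\hat\rho_m$, where $\hat\rho_m=\mathbb E[\rho_m\mid X_m,V_m,\xi]$. As a function of $(X_m,V_m,\xi)$, this is the same for every $A$ containing $m$. Averaging over $A$, and writing $\Theta=\frac1N\sum_m\Theta_m$, we obtain

$$(I-\Theta)\hat\xi=\frac dN\,\mathbb E\Big[\sum_{m=1}^N\hat\rho_m\ \Big|\ V,F+\xi\Big].$$

Given $\xi$, the $\hat\rho_m$ are independent. Their conditional means are small, for the following reason. The function $\mathbb E[\rho_m|\xi_m]$ has only Hermite components of degree $j\ge2$. The correlation between $\xi_m$ and $\xi$ is $d^{-1/2}$, so conditioning on $\xi$ multiplies the norm of the degree-$j$ component by $d^{-j/2}$. Hence $\mathbb E\|\mathbb E[\hat\rho_m|\xi]\|^2\le n/(\gamma d^2)$, and

$$\mathbb E\Big\|\sum_m\hat\rho_m\Big\|^2\le\frac n\gamma\Big(N+\frac{N^2}{d^2}\Big).$$

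It follows that

$$s^{-2}\,\mathbb E\|(I-\Theta)\hat\xi\|^2\le n\Big(\frac\gamma N+\frac\gamma{d^2}\Big)\le2n\eta^4.$$

Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Theta$ with eigenvalue at most $1-\eta$. Then

$$\mathrm{rank}\,\Pi\ge n\Big(1-\frac{\bar\theta}{1-\eta}\Big),\qquad s^{-2}\,\mathbb E\|\Pi\hat\xi\|^2\le2n\eta^2. \tag{17}$$

*Lower bound on $D_0$*: Write $X_0=W+\xi$, with $W\sim\mathcal N(0,(1-s)I_n)$ independent of $\xi$. Since $Y_0=W+(F+\xi)$, the gradient in $W$ of the log-likelihood of $(V,Y_0)$ is $\hat\xi/s$.

The Gaussian logarithmic Sobolev inequality [14] says that a law with density $\phi$ relative to $\mathcal N(0,\sigma^2I)$ has divergence at most $\frac{\sigma^2}2\mathbb E\|\nabla\log\phi\|^2$, the expectation being under that law. Applied to the posterior of $\Pi W$, it gives, by (17),

$$I(\Pi W;V,Y_0\mid(I-\Pi)W)\le n\eta^2.$$

Adding $V_h$ to the observations raises this by at most $n\iota$, because $V_h$ is independent of $(W,V,Y_0)$ given $X_0$. RTO $0$ learns nothing from its own message, so its estimate $\hat X_0$ satisfies $I(\Pi W;\hat X_0)\le n(\eta^2+\iota)$. The Gaussian distortion-rate function and $e^{-x}\ge1-x$ now give

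$$\mathbb E\|W-\hat X_0\|^2\ge(1-s)\big(\mathrm{rank}\,\Pi-2n(\eta^2+\iota)\big).$$

The left side is at most $n(\sqrt{D_0}+\sqrt s)^2\le n(D_0+3\sqrt s)$. Hence

$$D_0\ge1-\frac{\bar\theta}{1-\eta}-2\iota-2\eta^2-4\sqrt s,$$

and (16) completes the proof. ∎

*Proof of Theorem 9:*

*Lower bounds for one round*: Clearly $\iota\le L_0^{(1)}$. We also have $\iota\le\beta^2\ell_h$. To see this, note that $\frac1nI(Y_h^n;V_h|\Omega)=\iota+\ell_h$, and let $\rho^2=\beta^2/(1+\beta^2)$. The conditional entropy power inequality gives, as in [15],

$$e^{-2\iota}\ge1-\rho^2+\rho^2e^{-2(\iota+\ell_h)}\ge e^{-2\rho^2(\iota+\ell_h)},$$

which rearranges to the claim. Finally, for a neighbor $m$, the Markov property of $V_m$ gives

$$\ell_m\le\tfrac1nI(X_m^n;V_m|\Omega)\le L_m^{(k)}\le L_m.$$

So the last assertion of the theorem follows from (i) and (ii).

*Upper bounds via a two-round scheme*: Let $w$ be the ratio of the uniform density on $[-A,A]$ to the density of $Y_h$. It is bounded. Take $p$ with $0<p<1/\sup w$.

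In round one, RTO $h$ broadcasts a bit $Q$ with $\Pr(Q=1|Y_h)=p\,w(Y_h)$. Thus $\Pr(Q=1)=p$, and given $Q=1$ the measurement $Y_h$ is uniform on $[-A,A]$. In round two, the neighbors are silent if $Q=0$. If $Q=1$, they use the finely quantized Gaussian scheme with $\lambda=N\log N$.

Every leakage of a neighbor is then at most

$$r=\tfrac p2\log(1+N\log N)+\tfrac12\log(2+\beta^2)\sim\tfrac p2\log N.$$

RTO $0$ can estimate $X_0$ by zero if $Q=0$, and by subtracting the reported interference if $Q=1$. With $\mu=\mathbb E[X_0^2|Q=1]$, this gives $D^*\le1-p\mu+1/\log N$. Moreover,

$$L^*=I(X_0;Q),\qquad \ell^*=I(Y_h;Q|X_0)=I(Y_h;Q)-I(X_0;Q).$$

Put $\Delta_X=2h(X_0|Q=1)-2h(X_0)$, and define $\Delta_Y$ in the same way for $Y_h$. Given $Q=0$, the densities of $X_0$ and $Y_h$ are within a factor $1+O(p)$ of their priors, so this branch contributes $O(p^2)$ to each mutual information. Also $X_0=\beta Y_h/(1+\beta^2)+G$, with $G\sim\mathcal N(0,1/(1+\beta^2))$ independent of $(Y_h,Q)$. Computing the divergences given $Q=1$ yields

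$$\begin{aligned}2I(X_0;Q)&=p\,(\mu-1-\Delta_X)+O(p^2),\\ 2I(Y_h;Q)&=p\,\big((1+\beta^{-2})(\mu-1)-\Delta_Y\big)+O(p^2).\end{aligned}$$

The implied constants depend only on $\beta$ and $A$. Therefore

$$1-D^*-2\beta^2\ell^*\ge p\big(1+\beta^2(\Delta_Y-\Delta_X)\big)-O(p^2)-1/\log N, \tag{18}$$

$$1-D^*-2L^*\ge p\,(1+\Delta_X)-O(p^2)-1/\log N. \tag{19}$$

*Comparison*: As $A\to\infty$, we have $\Delta_X\to\infty$ and $\Delta_Y-\Delta_X\to\log(1+\beta^{-2})$. The second limit holds because adding vanishing Gaussian noise to a uniform variable changes its entropy by $o(1)$.

Choose $\beta$ so that $\beta^2\log(1+\beta^{-2})>1-\epsilon/2$. Then choose $A$ large, $p$ small and $N$ large, in that order. The right sides of (18) and (19) then exceed $(2-\frac34\epsilon)p$ and $(C+1)p$, respectively.

By Lemma 10, the quantity $(2+\delta_N)\bar\ell/\log N+\delta_N$ is at least the left side of (18) in case (i), and at least the left side of (19) in case (ii). Since $r\sim\frac p2\log N$, both claims follow. ∎

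**Remark 11.** The first-round bit tells the neighbors which samples are worth revealing. A neighbor cannot find those samples itself, since its data are independent of $X_0$.

### D. Illustration

We show the limits of Theorem 2 in the network

$$Y_0=X_0+\alpha\sum_{m=1}^NX_m,\qquad Y_m=X_m\quad(1\le m\le N).$$

With a common budget $b$, formula (6) gives

$$D_0^G(b)=\frac{N\alpha^2}{(N-1)\alpha^2+(1+\alpha^2)e^{2b}}.$$

A public coin mixes budgets and distortions linearly. So the Gaussian scheme is suboptimal wherever this curve lies above its convex envelope.

For $N=3$ and $\alpha=2$, the curve is $12/(8+5e^{2b})$, which is strictly concave for $e^{2b}<8/5$. Hence the result for $M\le3$ does not extend to all networks with $M=4$.

Next let $\alpha=1$ and $e^{2b}=\frac c2N\log N$. As $N\to\infty$, the sum in (7) for $k=0$ tends to $1/c$. At the same time,

$$D_0^G(0)-D_0^G(b)\to1,\qquad -b\,\frac{dD_0^G}{db}\to\frac1c.$$

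If $c<1$ and $N$ is large, the tangent at $b$ therefore passes above $D_0^G(0)$, and mixing a slightly larger budget with silence lowers the distortion. If $c>1$ and $N$ is large, Theorem 2 shows that no protocol does better than the Gaussian scheme. The threshold $1$ in (7) is thus best possible.

## IV. Concluding Remarks

For leakage of measurements under collusion, the one-round optimality found in [1] extends to all three-RTO networks and to the larger networks of Theorem 2. There the optimal scheme works sample by sample, so it needs no blocks and can run in real time. The property is not a general feature of Gaussian measurements. In the networks of Theorem 9, one bit of interaction per sample achieves what no one-round block code can.

Several questions remain open. We have not determined the region for networks outside the conditions of Theorem 2, and for state leakage Theorem 8 leaves a gap of less than 0.085 bit. The separation in Theorem 9 uses many RTOs, and we do not know the smallest network in which interaction helps. Vector measurements and limits on the communication rate are not treated here.
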